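# The Wardi–Polak Algorithm Without Off-Diagonal Sensitivities: A Sharp Threshold for the Step Size Reduction Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the phase I–phase II algorithm of Wardi and Polak for eigenvalue constrained design when its search directions ignore the sensitivities that couple distinct, nearby eigenvalues. For continuously differentiable data and exact computations, an accumulation point is shown to be stationary in two cases: if some iterate is feasible, or if the Armijo reduction factor is at least an explicit constant $\beta_m$. Here $m$ is the multiplicity of the lowest eigenvalue at that point, $\beta_2=1/2$, $\beta_3=(1+\sqrt5)/4$, and $1-\beta_m\sim m^{-2}$. For every smaller factor there is a convex problem on $L^\infty$, with a finite dimensional state space, on which the algorithm can converge to a nonstationary point of multiplicity $m$.

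## 1. Introduction

When the lowest natural frequency of a structure is raised by optimization, it often runs into its neighbors. To first order, a cluster of $k$ eigenvalues responds to a design change through a symmetric $k\times k$ matrix of sensitivities [H1, S1]. The diagonal entries are the derivatives of the separate eigenvalues, and the other entries couple the modes. With the diagonal alone, finding a search direction is a minimax problem with finitely many linear functionals. With the whole matrix it is a semidefinite program.

The established methods take the coupling into account. The algorithms in [C1, P3, O1, O2] work with the whole invariant subspace of the cluster. In [K2] the off-diagonal terms are forced to vanish by additional constraints, and in [G1] the cluster is handled through its differentiable symmetric functions. Directions built from the separate gradients are also used in computations, for example in [B1]. We know of no convergence theorem for such directions that covers a multiple limiting eigenvalue. There is reason for doubt, since gradient methods with line searches can jam at a kink [W2], in a way that may depend on the sufficient decrease parameter [A1].

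The report of Wardi and Polak [W1] leads directly to this issue. In its matrix example it uses the span of the eigenvectors in a cluster. In the definition of its algorithm, however, it uses only the eigenvectors themselves [W1, (4.7) and (A2.1)], and this discards the coupling between distinct eigenvalues. The span was presumably intended: for the sets as printed, the continuity statement [W1, Proposition 4.3] can fail at a multiple eigenvalue, and the convergence proof depends on it. We ask whether the cheaper algorithm that was actually written down converges all the same.

Assume that the data are continuously differentiable and the computations exact. If the algorithm ever reaches a feasible design, then all its accumulation points are stationary. Otherwise the answer depends on the factor $\beta$ by which a rejected step is shortened. An accumulation point whose lowest eigenvalue has multiplicity $m$ is stationary provided that

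$$
(m-1)\left(\frac1\beta-1\right)+\binom{m-1}{2}\left(\frac1{\beta^2}-1\right)\le 1. \tag{1.1}
$$

Whenever (1.1) fails, there is a counterexample of multiplicity $m$. Thus step halving is safe at double eigenvalues but not at triple ones, and no fixed $\beta<1$ is safe at all multiplicities. The mechanism is the familiar repulsion of eigenvalues under off-diagonal perturbations. The neglected terms can force a short step, but under (1.1) they then drive the cluster apart.

Section 2 states the problem, Section 3 the matrix results behind (1.1), and Section 4 the algorithm and the main theorems. The proofs are in the Appendix.

## 2. Formulation of the Design Problem

Let $C$ be a nonempty closed convex subset of a real Banach space of designs, and let $V$ be a real Hilbert space. Each design $h$ determines bounded symmetric bilinear forms $a_h,b_h$ on $V$ and a cost $f(h)$. The following is assumed throughout.

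**Assumption 2.1:** On an open set containing $C$:

(i) the maps $h\mapsto f(h)$, $h\mapsto a_h$ and $h\mapsto b_h$ are continuously Fréchet differentiable;

(ii) $a_h$ is coercive, $b_h$ is represented by a compact operator, and $b_h(v,v)>0$ for $v\ne0$. □

This includes the setting of [W1], in which $C=\{h\in L^\infty(\Omega)\mid h\ge\bar h\}$ and $f(h)=\int_\Omega h$. The problem

$$
a_h(y,v)=\lambda\, b_h(y,v)\qquad\forall v\in V
$$

has eigenvalues $0<\lambda^1(h)\le\lambda^2(h)\le\cdots$. They have finite multiplicity and are continuous in $h$. If $\dim V=n<\infty$, we set $\lambda^{n+1}=\infty$. Given $\bar\lambda>0$, the design problem is

$$
\min\{f(h)\mid h\in C,\ \psi(h)\le0\},\qquad \psi(h)\triangleq\bar\lambda-\lambda^1(h). \tag{2.1}
$$

For $v\neq 0$, a design change $g$ and $\varepsilon\ge0$, let

$$
\xi_h^v(g)\triangleq-\frac{(a_h'g)(v,v)-\lambda^1(h)\,(b_h'g)(v,v)}{b_h(v,v)},
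\qquad
k(h,\varepsilon)\triangleq\min\{k\mid\lambda^{k+1}(h)-\lambda^k(h)>\varepsilon\},
$$

where $\min\emptyset=\infty$. We define

$$
d_\varepsilon\psi(h,g)\triangleq\sup\{\xi_h^v(g)\mid v\text{ is an eigenvector for some }\lambda^j(h),\ j\le k(h,\varepsilon)\}. \tag{2.2}
$$

This is the support function of the set defined in [W1, (4.6)–(4.9)]. An exactly repeated eigenvalue contributes its whole eigenspace. In particular, $d_0\psi(h,\cdot)$ is the true directional derivative of $\psi$. Combinations of eigenvectors belonging to different eigenvalues do not contribute.

**Example 2.1:** Let $V=\mathbb R^2$ and let $b_h$ be the scalar product. For $h$ near $0\in\mathbb R^2$, let $a_h$ have the matrix

$$
\begin{pmatrix}2+h^1&h^2\\h^2&2-h^1\end{pmatrix}.
$$

Take $g=(0,1)$ and $h=(t,0)$ with $0<2t\le\varepsilon$. Then $d_\varepsilon\psi(h,g)=0$ and $d_\varepsilon\psi(0,g)=1$, although the cluster contains both eigenvalues at both points. □

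Thus $d_\varepsilon\psi$ may give no warning of a nearby kink.

## 3. Rejected Steps and the Spread of a Cluster

For a real symmetric $m\times m$ matrix $X$, we write $\lambda^1(X)\le\dots\le\lambda^m(X)$ for the eigenvalues and $\|X\|$ for the operator norm. For $\beta\in(0,1)$ let

$$
w_1(\beta)\triangleq0,\qquad
w_j(\beta)\triangleq(\beta^{-1}-1)+(j-2)(\beta^{-2}-1)\quad(j\ge2),\qquad
W_m(\beta)\triangleq\sum_{j=1}^m w_j(\beta).
$$

Then $W_m(\beta)$ is the left side of (1.1). For $m\ge2$ it decreases strictly from $\infty$ to $0$ on $(0,1)$.

**Definition 3.1:** We set $\beta_1\triangleq0$. For $m\ge2$, we let $\beta_m$ be the solution of $W_m(\beta)=1$ in $(0,1)$, and we define the *spread* of a symmetric $m\times m$ matrix by

$$
\Phi(X)\triangleq\sum_{j=2}^m w_j(\beta_m)\,\bigl(\lambda^j(X)-\lambda^1(X)\bigr). \qquad\square
$$

The sequence $\beta_m$ is increasing, and (1.1) is equivalent to $\beta\ge\beta_m$. The first values are

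$$
\beta_2=\frac12,\qquad \beta_3=\frac{1+\sqrt5}{4}\approx0.809,\qquad \beta_4=\frac{3+\sqrt{93}}{14}\approx0.903 .
$$

With $n=m-1$ and $x=\beta^{-1}-1$ we have $W_m=n^2x+\binom n2x^2$. Evaluating at $x=1/n^2$ and $x=1/(n^2+1)$ gives

$$
1-\frac1{(m-1)^2+1}\le\beta_m<1-\frac1{(m-1)^2+2}.
$$

The spread is nonnegative and vanishes only at multiples of the identity. It is unchanged when such a multiple is added to $X$.

In the next two propositions, $D$ stands for the effect of an accepted step and $D/\beta$ for that of the trial step rejected just before it.

**Proposition 3.1:** Let $m\ge2$ and $\beta_m\le\beta<1$. Let $X,D$ be symmetric $m\times m$ matrices such that $z^TDz\ge0$ for every $z$ in some orthonormal eigenbasis of $X$, and

$$
\lambda^1(X+D/\beta)\le\lambda^1(X).
$$

Then $\Phi(X+D)\ge\Phi(X)$. □

Below $\beta_m$, steps of this kind can make the cluster collapse.

**Proposition 3.2:** Let $m\ge2$ and $0<\beta<\beta_m$. There exist $\chi>0$ and symmetric $m\times m$ matrices $X_i$, $i\ge0$, such that, with $D_i=X_{i+1}-X_i$:

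a) $z^TD_iz\ge0$ for every eigenvector $z$ of $X_i$;

b) $\lambda^1(X_{i+1})>\lambda^1(X_i)$;

c) $\lambda^1(X_i+D_i/\beta)\le\lambda^1(X_i)-2\chi\|D_i\|/\beta$;

d) $\sum_i\|D_i\|<\infty$ and $X_i\to0$. □

## 4. The Algorithm

The algorithm is that of [W1], which builds on the phase I–phase II methods of [P2]. Its parameters are $\alpha,\beta,\nu\in(0,1)$, $\varepsilon_0>0$ and $\gamma\ge1$. For $h\in C$, let $F(h)\triangleq\{g\mid\|g\|\le1,\ h+g\in C\}$ and

$$
\theta_{\psi,\varepsilon}(h)\triangleq\inf_{g\in F(h)}d_\varepsilon\psi(h,g), \tag{4.1a}
$$

$$
\theta_{f,\varepsilon}(h)\triangleq\inf_{g\in F(h)}
\begin{cases}\max\{f'(h)g,\ d_\varepsilon\psi(h,g)\}&\text{if }\psi(h)\ge-\varepsilon,\\ f'(h)g&\text{otherwise.}\end{cases} \tag{4.1b}
$$

With $\Gamma(h)\triangleq\exp(-\gamma\max\{\psi(h),0\})$ and $E\triangleq\{0,\varepsilon_0,\nu\varepsilon_0,\nu^2\varepsilon_0,\dots\}$, let

$$
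\theta_\varepsilon(h)\triangleq\min\{\Gamma(h)\theta_{f,\varepsilon}(h),\ (1-\Gamma(h))\theta_{\psi,\varepsilon}(h)\},
$$

$$
\varepsilon(h)\triangleq\max\{\varepsilon\in E\mid\theta_\varepsilon(h)\le-\varepsilon\},\qquad
\theta(h)\triangleq\theta_{\varepsilon(h)}(h).
$$

The set $U(h)$ of search directions consists of the vectors $\Gamma(h)g_f+(1-\Gamma(h))g_\psi$, where $g_\psi$ and $g_f$ solve (4.1a) and (4.1b) with $\varepsilon=\varepsilon(h)$.

We call $h\in C$ *stationary* if $\theta_0(h)=0$. For feasible $h$, this is the first order optimality condition of [W1]. For infeasible $h$, it says that $\psi$ has no descent direction in $C$. The condition involves the whole first eigenspace, so no sensitivities are neglected in it.

**Algorithm 4.1** [W1]

*Data:* $h_0\in C$.

*Step 0:* Set $i=0$.

*Step 1:* If $\theta(h_i)=0$, stop. Otherwise choose $g_i\in U(h_i)$.

*Step 2:* Let $s_i$ be the largest $s\in\{1,\beta,\beta^2,\dots\}$ such that

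$$
\psi(h_i+sg_i)-\psi(h_i)\le\alpha s\,\theta(h_i)\qquad\text{if }\psi(h_i)>0, \tag{4.2a}
$$

$$
f(h_i+sg_i)-f(h_i)\le\alpha s\,\theta(h_i)\ \text{ and }\ \psi(h_i+sg_i)\le0\qquad\text{if }\psi(h_i)\le0. \tag{4.2b}
$$

*Step 3:* Set $h_{i+1}=h_i+s_ig_i$, increase $i$ by one and return to Step 1. □

A *run* is an infinite sequence generated in this way. In particular, the infima needed in Step 1 are attained along a run. If the algorithm stops, then $\varepsilon(h_i)=0$ and $h_i$ is stationary.

The function $d_\varepsilon\psi(h,\cdot)$ is convex, and both values in (4.1) are nonpositive. Hence, for $g\in U(h)$,

$$
d_{\varepsilon(h)}\psi(h,g)\le\theta(h)\ \text{ if }\psi(h)\ge-\varepsilon(h),
\qquad
f'(h)g\le\theta(h)\ \text{ if }\psi(h)\le0. \tag{4.3}
$$

Since $d_0\psi\le d_\varepsilon\psi$, it follows that the search in Step 2 terminates.

The first part of the next proposition is a standard consequence of perturbation theory [K1, H1].

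**Proposition 4.1:** Let $\hat h\in C$ and let $m$ be the multiplicity of $\lambda^1(\hat h)$.

a) For $h$ near $\hat h$ there is a continuously differentiable symmetric $m\times m$ matrix $X(h)$ with eigenvalues $\lambda^1(h),\dots,\lambda^m(h)$. There are also linear isomorphisms $z\mapsto v(h,z)$ from $\mathbb R^m$ onto the sum of the corresponding eigenspaces, under which eigenvectors correspond. They satisfy

$$
\xi_h^{v(h,z)}(g)=-z^T\bigl(X'(\hat h)g\bigr)z+o(1)\qquad(h\to\hat h), \tag{4.4}
$$

uniformly for $|z|=1$ and $\|g\|\le1$, with no error term at $h=\hat h$.

b) If $\hat h$ is not stationary, then $\varepsilon(\cdot)$ is bounded away from zero on a neighborhood of $\hat h$ in $C$. □

We can now state the main results.

**Theorem 4.1:** Let $\hat h$ be an accumulation point of a run of Algorithm 4.1, and let $m$ be the multiplicity of $\lambda^1(\hat h)$. Then $\hat h$ is stationary if either

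(i) some iterate is feasible, or

(ii) $\beta\ge\beta_m$. □

A run in an infinite dimensional space need not have accumulation points. For this reason [P4, W1] compare sequences in the seminorm $\limsup\|h_i-h_i'\|$. The next theorem shows that a run is at distance zero from a sequence satisfying their optimality condition.

**Theorem 4.2:** Let $\{h_i\}$ be a run with $\inf_i f(h_i)>-\infty$. Suppose that some iterate is feasible, or that $\lambda^1$ has multiplicity at most $m$ on $C$ and $\beta\ge\beta_m$. Then there exist $h_i'\in C$ such that $\|h_i'-h_i\|\to0$ and $\varepsilon(h_i')\to0$. □

The multiplicity at the limit is not known in advance, but the size of the current cluster can take its place.

**Corollary 4.1:** Suppose that $k_i=k(h_i,\varepsilon(h_i))$ is finite for all $i$, and that iteration $i$ uses the factor $\max\{\beta,\beta_{k_i}\}$ in place of $\beta$. Then every accumulation point is stationary. If $\inf_if(h_i)>-\infty$, the conclusion of Theorem 4.2 also holds. □

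Finally, the constants $\beta_m$ cannot be lowered.

**Theorem 4.3:** Let $m\ge2$ and $0<\beta<\beta_m$, and let the other parameters be arbitrary. Consider problems (2.1) in which $\Omega$ is a bounded interval,

$$
C=\{h\in L^\infty(\Omega)\mid h\ge1\},\qquad f(h)=\int_\Omega h,\qquad V=\mathbb R^{m+1},
$$

and $b_h$ is the scalar product.

a) There is such a problem with $a_h$ linear in $h$, on which a run converges in $L^\infty$ to an infeasible, nonstationary point where $\lambda^1$ has multiplicity $m$. This problem is convex and has strictly feasible points.

b) There is such a problem with $a_h$ of class $C^\infty$ in $h$, on which a run behaves in the same way and every $U(h_i)$ is a singleton.

In both problems $\theta_{\psi,0}<0$ throughout $C$. □

Part b) shows that no rule for breaking ties in Step 1 prevents the failure. Both problems satisfy Assumptions 4.1 and 4.2 of [W1]. They do not bear on the clamped beam that serves as the model there, whose eigenvalues are simple (cf. [L1]).

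## 5. Conclusion

Under Assumption 2.1, phase II of the Wardi–Polak algorithm does not need the sensitivities that couple distinct eigenvalues. Phase I can do without them on all problems of multiplicity at most $m$ exactly when $\beta\ge\beta_m$. When the clusters are finite, choosing the factor from the current cluster size removes the restriction on the multiplicity, at the price of a finer line search.

These results concern the conceptual algorithm and give no rate of convergence. The counterexamples have a finite dimensional state space and exploit the geometry of the $L^\infty$ unit ball. We have not determined whether the same jamming can occur for a plate.

## References

[A1] Asl, A., and Overton, M.L., "Analysis of the Gradient Method with an Armijo–Wolfe Line Search on a Class of Nonsmooth Convex Functions," arXiv:1711.08517.

[B1] Baur, M., "Numerical Optimization of Eigenvalues of the Magnetic Dirichlet Laplacian with Constant Magnetic Field," arXiv:2412.06533.

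[C1] Cullum, J., Donath, W.E., and Wolfe, P., "The Minimization of Certain Nondifferentiable Sums of Eigenvalues of Symmetric Matrices," Math. Programming Study, Vol. 3, pp. 35–55, 1975.

[F1] Fan, K., "On a Theorem of Weyl Concerning Eigenvalues of Linear Transformations I," Proc. Nat. Acad. Sci. USA, Vol. 35, pp. 652–655, 1949.

[G1] Gravesen, J., Evgrafov, A., and Nguyen, D.M., "On the Sensitivities of Multiple Eigenvalues," Struct. Multidisc. Optim., Vol. 44, pp. 583–587, 2011.

[H1] Haug, E.J., and Rousselet, B., "Design Sensitivity Analysis in Structural Mechanics II: Eigenvalue Variations," J. Structural Mechanics, Vol. 8, pp. 161–186, 1980.

[K1] Kato, T., Perturbation Theory for Linear Operators, Second Edition, Springer-Verlag, 1980.

[K2] Krog, L.A., and Olhoff, N., "Optimum Topology and Reinforcement Design of Disk and Plate Structures with Multiple Stiffness and Eigenfrequency Objectives," Computers and Structures, Vol. 72, pp. 535–563, 1999.

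[L1] Leighton, W., and Nehari, Z., "On the Oscillation of Solutions of Self-Adjoint Linear Differential Equations of the Fourth Order," Trans. Amer. Math. Soc., Vol. 89, pp. 325–377, 1958.

[O1] Oustry, F., "A Second-Order Bundle Method to Minimize the Maximum Eigenvalue Function," Math. Programming, Vol. 89, pp. 1–33, 2000.

[O2] Overton, M.L., "Large-Scale Optimization of Eigenvalues," SIAM J. Optimization, Vol. 2, pp. 88–120, 1992.

[P1] Polak, E., Computational Methods in Optimization: A Unified Approach, Academic Press, 1971.

[P2] Polak, E., Trahan, R., and Mayne, D.Q., "Combined Phase I–Phase II Methods of Feasible Directions," Math. Programming, Vol. 17, pp. 61–73, 1979.

[P3] Polak, E., and Wardi, Y., "Nondifferentiable Optimization Algorithm for Designing Control Systems Having Singular Value Inequalities," Automatica, Vol. 18, pp. 267–283, 1982.

[P4] Polak, E., and Wardi, Y., "A Study of Minimizing Sequences," Memorandum UCB/ERL M82/22, University of California, Berkeley, 1982.

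[S1] Seyranian, A.P., Lund, E., and Olhoff, N., "Multiple Eigenvalues in Structural Optimization Problems," Structural Optimization, Vol. 8, pp. 207–227, 1994.

[W1] Wardi, Y.Y., and Polak, E., "Computer-Aided Design of Structures Subject to Eigenvalue Inequality Constraints," Memorandum UCB/ERL M82/91, University of California, Berkeley, 1982.

[W2] Wolfe, P., "A Method of Conjugate Subgradients for Minimizing Nondifferentiable Functions," Math. Programming Study, Vol. 3, pp. 145–173, 1975.

## Appendix A: Proofs

### A1. Proof of Proposition 3.1

The function $t\mapsto\lambda^1(X+tD)$ is concave and $1/\beta_m\ge1/\beta$. The hypothesis therefore holds with $\beta_m$ in place of $\beta$, and we may assume that $\beta=\beta_m$. Write $w_j=w_j(\beta)$, so that $\sum w_j=1$. After a shift and a change of basis,

$$
X=\operatorname{diag}(\delta_1,\dots,\delta_m),\qquad 0=\delta_1\le\dots\le\delta_m,\qquad D_{jj}\ge0.
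$$

Let $R=X+D$. Since $R-(1-\beta)X=\beta(X+D/\beta)$, there is a $v\neq0$ with

$$
v^TRv\le(1-\beta)\sum_j\delta_jv_j^2 .
$$

Normalize it so that $v_1^2+\beta\sum_{j\ge2}v_j^2=1$. Then $|v|^2\le1/\beta$. Define

$$
c_1=0,\qquad c_j=w_j+(1-\beta)v_j^2\quad(j\ge2),\qquad Z=\operatorname{diag}(c_j)-vv^T .
$$

The normalization gives $\operatorname{tr}Z=0$. Since $c_j\ge0$, $R_{jj}\ge\delta_j$ and $\delta_1=0$,

$$
\operatorname{tr}(ZR)\ge\sum_jc_j\delta_j-(1-\beta)\sum_j\delta_jv_j^2=\Phi(X).
$$

It remains to show that $\operatorname{tr}(ZR)\le\Phi(R)$. As in Fan's maximum principle [F1], we reduce this to a statement about projections. Write

$$
R=\lambda^1(R)I+\sum_{k=1}^{m-1}\bigl(\lambda^{k+1}(R)-\lambda^k(R)\bigr)\Pi_k,
$$

where $\Pi_k$ is an orthogonal projection of rank $m-k$. Since

$$
\Phi(R)=\sum_{k=1}^{m-1}\bigl(\lambda^{k+1}(R)-\lambda^k(R)\bigr)\sum_{j>k}w_j,
$$

it suffices to prove that

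$$
\operatorname{tr}(Z\Pi)\le\sum_{j>k}w_j \tag{A1.1}
$$

for every orthogonal projection $\Pi$ of rank $m-k$.

*Case $k=1$.* Here $\Pi=I-uu^T$ with $|u|=1$, and

$$
\operatorname{tr}(Z\Pi)=(u^Tv)^2-\sum_j c_ju_j^2 .
$$

For $j\ge2$ we have $1+c_j\ge1+w_2=1/\beta$, so $\sum_j v_j^2/(1+c_j)\le1$. The Cauchy–Schwarz inequality now gives $(u^Tv)^2\le\sum_j(1+c_j)u_j^2$. Hence $\operatorname{tr}(Z\Pi)\le1$, which is (A1.1).

*Case $k\ge2$.* Let $\pi_j=\Pi_{jj}\in[0,1]$. Since $\sum\pi_j=m-k$, we may set

$$
\sigma=\sum_{j\le k}\pi_j=\sum_{j>k}(1-\pi_j).
$$

The weights are increasing, so

$$
\sum_{j>k}w_j-\sum_j\pi_jw_j\ge(w_{k+1}-w_k)\,\sigma=(\beta^{-2}-1)\,\sigma. \tag{A1.2}
$$

Put $p=\Pi v$ and $q=v-p$. Then $q_j=v^T(I-\Pi)e_j$, and so $q_j^2\le(1-\pi_j)/\beta$. For $0\le c<1$, maximization over $p_j$ shows that

$$
c(p_j+q_j)^2-p_j^2\le\frac{c}{1-c}\,q_j^2 .
$$

Taking $c=(1-\beta)\pi_j$, we obtain

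$$
\operatorname{tr}(Z\Pi)-\sum_j\pi_jw_j
\le\sum_j\bigl[(1-\beta)\pi_j(p_j+q_j)^2-p_j^2\bigr]
\le\frac{1-\beta}{\beta}\sum_j\frac{\pi_j(1-\pi_j)}{1-(1-\beta)\pi_j}.
$$

Each denominator in the last sum is at least $1-\pi_j$ and at least $\beta$. We may therefore bound the terms with $j\le k$ by $\pi_j$, and those with $j>k$ by $(1-\pi_j)/\beta$. The right side is then at most

$$
\frac{1-\beta}{\beta}\Bigl(1+\frac1\beta\Bigr)\sigma=(\beta^{-2}-1)\,\sigma .
$$

Together with (A1.2), this proves (A1.1). □

### A2. Proof of Proposition 3.2

Call a pair $(X,D)$ of symmetric matrices of equal size a *move* if $z^TDz\ge0$ for every eigenvector $z$ of $X$ and

$$
\lambda^1(X+D/\beta)<\lambda^1(X)<\lambda^1(X+D).
$$

We refer to the eigenvalues as *levels* and to the smallest one as the *floor*. The move takes the levels of $X$ to those of $X+D$.

Moves are preserved by orthogonal conjugation, by positive scaling, and by adding a multiple of $I$ to $X$. A move can therefore be started from any matrix with the right levels. Further levels lying above the new floor can be adjoined and left fixed, by passing to $(X\oplus X',D\oplus0)$.

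We shall construct a finite chain of moves that multiplies all distances between $m$ levels by the same factor $\rho<1$. Fix $\zeta$ with $\max\{\beta,\beta_{m-1}\}<\zeta<\beta_m$. In this subsection $w_j$ and $W_j$ are evaluated at $\zeta$, so that

$$
W_{m-1}<1<W_m. \tag{A2.1}
$$

**Two elementary moves.** Let $\eta=\min\{\zeta-\beta,\ \zeta^2-\beta^2\}$ and suppose that $0<x\le\eta y$. For $\kappa\in\{\zeta,\zeta^2\}$ define $u>0$ by

$$
u^2=\kappa xy-\kappa(1-\kappa)x^2>(\kappa-\eta)xy .
$$

A comparison of trace and determinant shows that $\begin{pmatrix}x&u\\u&y\end{pmatrix}$ has the eigenvalues $(1-\kappa)x$ and $y+\kappa x$.

(I) Take $\kappa=\zeta$, $X=\operatorname{diag}(0,y)$ and $D=\begin{pmatrix}x&u\\u&0\end{pmatrix}$. Since $u^2>\beta xy$, the determinant of $X+D/\beta$ is negative. We obtain the move

$$
(0,\ y)\longrightarrow\bigl((1-\zeta)x,\ y+\zeta x\bigr).
$$

(II) Take $\kappa=\zeta^2$. Let $X$ be diagonal with floor $0$, with two of its levels equal to $x$ and $y$ and all the others in $[0,(1-\zeta^2)x]$. On the coordinates of $x$ and $y$, let $D=\begin{pmatrix}0&u\\u&0\end{pmatrix}$. On the other coordinates let $D$ be diagonal, lifting these levels to any prescribed values $\ge(1-\zeta^2)x$.

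Since $x\ne y$, no eigenvector of $X$ has nonzero entries in both coupled coordinates. Hence $z^TDz\ge0$ for every eigenvector. Since $u^2>\beta^2xy$, the matrix $X+D/\beta$ has a negative eigenvalue. So this is a move, and it takes

$$
(x,\ y)\longrightarrow\bigl((1-\zeta^2)x,\ y+\zeta^2x\bigr),
$$

the first of these being the new floor.

**Composite moves.** We construct numbers $0=\sigma_1<\dots<\sigma_m$, $0<t_k<\sigma_k$ and $r_k>0$ with the following property for $k=2,\dots,m$.

> $(P_k)$ For every $y\ge\sigma_k$ and $\rho\in(0,1]$, a finite chain of moves takes $(\sigma_1,\dots,\sigma_{k-1},y)$ to $(t_k+\rho\sigma_1,\dots,t_k+\rho\sigma_{k-1},\ y+r_k)$.

We show at the same time that the ratios $q_k=t_k/r_k$ can be made simultaneously as close as desired to

$$
q_k^*=\frac{w_k}{1-W_{k-1}}.
$$

Note that $1-q_k^*=(1-W_k)/(1-W_{k-1})$. By (A2.1), $q_k^*<1$ for $k<m$, and $q_m^*>1$.

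For $k=2$, use (I) with $x=1$, and set $\sigma_2=1/\eta$, $t_2=1-\zeta$ and $r_2=\zeta$. Then $q_2=q_2^*$.

Now suppose that $(P_2),\dots,(P_k)$ hold, with $k<m$ and $q_2,\dots,q_k<1$. Start from $(\sigma_1,\dots,\sigma_k,y)$, and label the levels by their initial order. For $j=k,k-1,\dots,2$ in turn, apply $(P_j)$ with $\rho=1$ to the levels $1,\dots,j$, and do so $N_j$ times. Each application raises the levels $1,\dots,j-1$ by $t_j$ and level $j$ by $r_j>t_j$. It can therefore be repeated, and it leaves the levels $1,\dots,j-1$ in the configuration needed for $(P_{j-1})$.

Put $B_1=0$ and $B_j=\sum_{l=2}^jN_lt_l$. At the end, level 1 is at $B_k$ and level $j$ is at $B_k+\delta_j$, where

$$
\delta_j=\sigma_j+N_j(r_j-t_j)-B_{j-1},\qquad 2\le j\le k. \tag{A2.2}
$$

Let $\Lambda$ be large and let $T=(1-\zeta^2)\Lambda$. Choose $N_2,\dots,N_{k-1}$ successively as the largest integers for which $\delta_j\le T$. Then choose $N_k$ as the smallest integer for which $\delta_k\ge\Lambda$. For large $\Lambda$ these integers are nonnegative, and

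$$
\delta_j=T+O(1)>0\quad(2\le j<k),\qquad \delta_k=\Lambda+O(1).
$$

Set $\sigma_{k+1}=\sigma_k+B_k+\delta_k/\eta$ and let $y\ge\sigma_{k+1}$. The levels left fixed at any stage lie above $B_k$, so the chain just described does consist of moves.

Finish with (II), measuring heights from $B_k$ and coupling the levels $k$ and $k+1$. This is permitted because $\delta_k\le\eta(y-B_k)$ and $\delta_j\le(1-\zeta^2)\delta_k$ for $2\le j<k$. Level $k$ becomes the new floor $t_{k+1}$ and level $k+1$ rises by $r_{k+1}$, where

$$
t_{k+1}=B_k+(1-\zeta^2)\delta_k,\qquad r_{k+1}=\zeta^2\delta_k .
$$

In the same move, lift the levels $1,\dots,k-1$ to $t_{k+1}+\rho\sigma_2,\dots,t_{k+1}+\rho\sigma_k$. This proves $(P_{k+1})$.

We next compute $q_{k+1}$ as $\Lambda\to\infty$. By (A2.2),

$$
B_j+\delta_j=\frac{B_{j-1}+\delta_j}{1-q_j}+O(1).
$$

Let $Q=\prod_{j=2}^{k-1}(1-q_j)$, with $Q=1$ if $k=2$. Then

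$$
B_{k-1}+T=\frac TQ+O(1),\qquad B_k+\delta_k=\frac{T/Q+\zeta^2\Lambda}{1-q_k}+O(1).
$$

Since $t_{k+1}+r_{k+1}=B_k+\delta_k$, it follows that

$$
1+q_{k+1}\longrightarrow\frac1{1-q_k}\left(1+\frac{\zeta^{-2}-1}{Q}\right).
$$

This limit is continuous in $(q_2,\dots,q_k)$. At $(q_2^*,\dots,q_k^*)$ we have $Q=1-W_{k-1}$, and the limit equals

$$
\frac{1-W_{k-1}+(\zeta^{-2}-1)}{1-W_k}=1+\frac{w_{k+1}}{1-W_k}=1+q_{k+1}^* .
$$

This completes the induction.

**The collapsing sequence.** Since $q_m^*>1$, we can arrange that $t_m>r_m$. Apply $(P_m)$ with $y=\sigma_m$ and

$$
\rho=1-\frac{t_m-r_m}{\sigma_m}\in(0,1).
$$

The chain takes $(\sigma_1,\dots,\sigma_m)$ to $(t_m+\rho\sigma_1,\dots,t_m+\rho\sigma_m)$. Repeat it at the scales $\rho,\rho^2,\dots$ to obtain moves $(X_i,D_i)$ with $X_{i+1}=X_i+D_i$.

Properties a) and b) hold by the definition of a move. Each move is a scaled, shifted and rotated copy of one of finitely many, which gives c). The scales decrease geometrically, so $\sum\|D_i\|<\infty$ and $X_i$ converges to a multiple of $I$. Subtracting this limit gives d). □

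### A3. Proof of Proposition 4.1

a) Define $T_h$ by $a_h(T_hy,v)=b_h(y,v)$. This operator is compact and self-adjoint with respect to $a_h$. It is continuously differentiable in $h$, and its eigenvalues are $1/\lambda^j(h)$.

Let $\hat\lambda=\lambda^1(\hat h)$, and let $P_h$ be the Riesz projection of $T_h$ for a small circle around $1/\hat\lambda$. For $h$ near $\hat h$, the resolvent integral shows that $P_h$ is continuously differentiable. Its range is the sum of the eigenspaces of $\lambda^1(h),\dots,\lambda^m(h)$.

Apply $P_h$ to a basis of the first eigenspace at $\hat h$ and orthonormalize with respect to $b_h$. This gives continuously differentiable vectors $v_1(h),\dots,v_m(h)$. Set

$$
v(h,z)=\sum_jz_jv_j(h),\qquad X(h)_{jl}=a_h\bigl(v_j(h),v_l(h)\bigr).
$$

The assertions about eigenvalues and eigenvectors follow. Now differentiate the identity

$$
z^T\bigl(X(h)-\hat\lambda I\bigr)z=(a_h-\hat\lambda b_h)\bigl(v(h,z),v(h,z)\bigr)
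$$

at $\hat h$. The terms containing the derivative of $v(h,z)$ vanish, because $v(\hat h,z)$ is an eigenvector for $\hat\lambda$. This gives (4.4) at $h=\hat h$. The general case follows from the continuity of $a_h'$, $b_h'$, $\lambda^1(h)$ and the $v_j(h)$.

b) Choose a positive $\varepsilon\in E$ smaller than both $-\theta_0(\hat h)$ and $\lambda^{m+1}(\hat h)-\lambda^m(\hat h)$. If $\psi(\hat h)<0$, take it smaller than $-\psi(\hat h)$ as well. For $h$ near $\hat h$ we have $k(h,\varepsilon)=m$, and (4.4) gives

$$
d_\varepsilon\psi(h,g)\le d_0\psi(\hat h,g)+o(1)
$$

uniformly for $\|g\|\le1$.

Given $\hat g\in F(\hat h)$ and $h\in C$, the vector $(\hat h+\hat g-h)/(1+\|h-\hat h\|)$ lies in $F(h)$ by convexity. It tends to $\hat g$ as $h\to\hat h$. Using it in (4.1), we get

$$
\limsup_{h\to\hat h}\theta_{\psi,\varepsilon}(h)\le\theta_{\psi,0}(\hat h),\qquad
\limsup_{h\to\hat h}\theta_{f,\varepsilon}(h)\le\theta_{f,0}(\hat h).
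$$

For the second inequality, note that when $\psi(\hat h)<0$ the eigenvalue term is absent from both programs. Since $\Gamma$ is continuous, $\limsup\theta_\varepsilon(h)\le\theta_0(\hat h)<-\varepsilon$. Hence $\varepsilon(h)\ge\varepsilon$ near $\hat h$. □

### A4. Proof of Theorems 4.1 and 4.2 and Corollary 4.1

Say that a run *jams at* $\hat h$ if $h_i\to\hat h$, $s_i\to0$ and $\liminf\varepsilon(h_i)>0$.

Once an iterate is feasible, so are all later ones. Let $J=f$ if this happens and $J=\psi$ otherwise. Since $\theta(h)\le-\varepsilon(h)$, for all large $i$ we have

$$
J(h_{i+1})\le J(h_i)-\alpha s_i\,\varepsilon(h_i). \tag{A4.1}
$$

Put

$$
\omega_i=\inf_{h\in C}\max\{\|h-h_i\|,\ \varepsilon(h)\}.
$$

The first fact is a trapping argument of the kind usual for descent methods (cf. [P1]).

**Fact A4.1:** If $\{J(h_i)\}$ is bounded below, then either $\omega_i\to0$ or the run jams.

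*Proof:* By (A4.1), $\sum s_i\varepsilon(h_i)<\infty$. Suppose that $\omega_n\ge c>0$ for infinitely many $n$, and choose such an $n$ with $\sum_{i\ge n}s_i\varepsilon(h_i)<c^2$. Every $h\in C$ with $\|h-h_n\|<c$ has $\varepsilon(h)\ge c$. If $h_n,\dots,h_i$ lie in this ball, then

$$
\|h_{i+1}-h_n\|\le\sum_{l=n}^is_l\le\frac1c\sum_{l=n}^is_l\,\varepsilon(h_l)<c .
$$

By induction, $\varepsilon(h_i)\ge c$ for all $i\ge n$, and $\sum s_i<\infty$. So the run converges and jams. □

**Fact A4.2:** Suppose that a run jams at $\hat h$, and let $m$ be the multiplicity of $\lambda^1(\hat h)$. Then all iterates are infeasible and $\beta<\beta_m$.

*Proof:* Take $X(\cdot)$ from Proposition 4.1, and write

$$
X_i=X(h_i),\qquad L_i=X'(\hat h)g_i,\qquad\vartheta_i=-\theta(h_i).
$$

All statements below are for large $i$. We have $\vartheta_i\ge\varepsilon(h_i)\ge c>0$. Also $s_i<1$, so the step $s_i/\beta$ was tried and rejected. By continuous differentiability,

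$$
X(h_i+sg_i)=X_i+sL_i+o(s_i)\qquad\text{for }s=s_i\text{ and }s=s_i/\beta. \tag{A4.2}
$$

The first $m$ eigenvalues coalesce in the limit, so $k(h_i,\varepsilon(h_i))\ge m$. Whenever $\psi(h_i)\ge-\varepsilon(h_i)$, it follows from (4.3) and (4.4) that

$$
z^TL_iz\ge\vartheta_i-o(1)\qquad\text{for every unit eigenvector }z\text{ of }X_i. \tag{A4.3}
$$

Suppose first that some iterate is feasible. By (4.3) and the continuity of $f'$, the step $s_i/\beta$ passes the test on $f$ in (4.2b). It was therefore rejected because

$$
\psi(h_i+s_ig_i/\beta)>0\ge\psi(h_i).
$$

Hence $\psi(\hat h)=0$, so that $X_i\to\bar\lambda I$ and (A4.3) applies. Sum (A4.3) over an orthonormal eigenbasis and use (A4.2). Together with feasibility, this gives

$$
\operatorname{tr}X_{i+1}>\operatorname{tr}X_i\ge m\bar\lambda,
$$

which contradicts $\operatorname{tr}X_i\to m\bar\lambda$.

So all iterates are infeasible, and (A4.3) again applies. Define

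$$
D_i=X_{i+1}-X_i-\tfrac12(1+\alpha)s_i\vartheta_iI .
$$

By (A4.2) and (A4.3), every unit eigenvector $z$ of $X_i$ satisfies

$$
z^TD_iz\ge s_i\bigl(\tfrac12(1-\alpha)\vartheta_i-o(1)\bigr)>0. \tag{A4.4}
$$

The rejection of $s_i/\beta$ in (4.2a) means that

$$
\lambda^1(h_i+s_ig_i/\beta)<\lambda^1(X_i)+\alpha s_i\vartheta_i/\beta .
$$

By (A4.2) and the Lipschitz continuity of the smallest eigenvalue of a symmetric matrix,

$$
\lambda^1(X_i+D_i/\beta)\le\lambda^1(X_i)-\frac{s_i}{\beta}\bigl(\tfrac12(1-\alpha)\vartheta_i-o(1)\bigr)<\lambda^1(X_i). \tag{A4.5}
$$

If $X_i$ were a multiple of $I$, then (A4.4) would make $D_i$ positive definite, contradicting (A4.5). Hence $m\ge2$ and $\Phi(X_i)>0$. If $\beta\ge\beta_m$, Proposition 3.1 yields

$$
\Phi(X_{i+1})=\Phi(X_i+D_i)\ge\Phi(X_i)>0 .
$$

This is impossible, since $\Phi(X_i)\to\Phi(X(\hat h))=0$. Therefore $\beta<\beta_m$. □

*Proof of Theorem 4.1:* The sequence $\{J(h_i)\}$ is eventually decreasing and has a convergent subsequence, so it is bounded below. If $\hat h$ were not stationary, Proposition 4.1b) would show that $\omega_i\not\to0$. By Fact A4.1 the run would jam, necessarily at $\hat h$. Fact A4.2 excludes this under either (i) or (ii). □

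*Proof of Theorem 4.2:* The sequence $\{J(h_i)\}$ is bounded below, by hypothesis if $J=f$ and by zero if $J=\psi$. Since the constants $\beta_m$ increase with $m$, Fact A4.2 excludes jamming. Hence $\omega_i\to0$, which is the assertion. □

*Proof of Corollary 4.1:* Fact A4.1 does not involve the reduction factor. In the proof of Fact A4.2, replace $\beta$ at iteration $i$ by $\max\{\beta,\beta_{k_i}\}$. These factors are bounded away from zero, so all the estimates remain valid. In a jam, $k_i\ge m$ for large $i$, so the factors are eventually at least $\beta_m$ and Proposition 3.1 applies at every such iteration. Jamming is therefore impossible, and the two preceding proofs go through. □

### A5. Proof of Theorem 4.3

Take $X_i$, $D_i$ and $\chi$ from Proposition 3.2. Let $K=2+1/(\beta\chi)$, and fix $\varepsilon^*\in E$ with $0<\varepsilon^*\le1/2$. Scaling all the $X_i$ by a common factor does not change $\chi$, so we may assume that

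$$
\sup_i\|X_i\|+2\chi\sum_i\|D_i\|\le\varepsilon^*/5. \tag{A5.1}
$$

Let $s_i$ be the power of $\beta$ with $\beta\chi\|D_i\|<s_i\le\chi\|D_i\|$, and put $M_i=D_i/s_i+2I$. Then $\sum s_i\le\varepsilon^*/10$, $\|M_i\|\le K$, and

$$
z^TM_iz\ge2\qquad\text{for every unit eigenvector }z\text{ of }X_i. \tag{A5.2}
$$

**The problem for a).** Let $\Omega$ be an interval of length $\ell=2m^2K+4$. We divide it into subintervals and define $u:\Omega\to\mathbb R^{m+1}$ as follows.

- On one interval $\Omega_0$ of length $1$, $u=e_{m+1}$.
- On $m^2$ intervals of length $K$, $u$ takes the values $e_j$ for $j\le m$ and $(e_j\pm e_l)/\sqrt2$ for $j<l\le m$, one value on each interval.
- On the remaining interval $\Omega_*$, of length $m^2K+3$, $u=0$.

Let

$$
a_h(y,v)=\int_\Omega h\,(u^Ty)(u^Tv),\qquad\bar\lambda=3mK+1 .
$$

The matrix of $a_h$ is $A(h)\oplus\tau(h)$, where $A(h)$ is $m\times m$ and $\tau(h)=\int_{\Omega_0}h$. For the constant function $1$ we have $A(1)=mKI$.

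Assumption 2.1 holds on $\{\operatorname{ess\,inf}h>1/2\}$. The function $\psi$ is convex, and large constant designs are strictly feasible. The direction $g=1$ shows that $\theta_{\psi,0}\le-1$ on $C$.

Let $M$ be symmetric with $\|M\|\le K$. Then $A(g)=M$ whenever $g$ has mean $M_{jj}/K$ on the interval of $e_j$ and mean $\pm M_{jl}/K$ on the interval of $(e_j\pm e_l)/\sqrt2$. These means lie in $[-1,1]$. We can therefore choose functions $g_i$ with values in $\{-1,1\}$ such that

$$
A(g_i)=M_i,\qquad g_i=1\text{ on }\Omega_0,\qquad g_i=-1\text{ on }\Omega_* .
$$

They satisfy $\int_\Omega g_i\le-2$.

**The sequence.** Let $h_0=3mK+\varepsilon^*/2$ on $\Omega_0$. Elsewhere choose $h_0$ so that $|h_0-3|\le\|X_0\|/K$ and $A(h_0)=3mKI+X_0$. Set $h_{i+1}=h_i+s_ig_i$. Then $h_i\ge2$, so $F(h_i)$ is the whole unit ball. Moreover

$$
A(h_i)=X_i+\Bigl(3mK+2\sum_{l<i}s_l\Bigr)I,\qquad
\tau(h_i)=3mK+\frac{\varepsilon^*}2+\sum_{l<i}s_l .
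$$

By (A5.1), $\tau(h_i)$ lies strictly above the spectrum of $A(h_i)$. All $m+1$ eigenvalues lie in an interval of length $4\varepsilon^*/5$, and $\psi(h_i)\ge9/10$. The same statements hold at the limit $\hat h=h_0+\sum s_ig_i$.

The matrix $A(\hat h)$ is a multiple of $I$, so $\lambda^1(\hat h)$ has multiplicity $m$. Since $\Gamma(\hat h)<1$ and $\theta_{\psi,0}(\hat h)<0$, the point $\hat h$ is not stationary. It remains to check that $\{h_i\}$ is a run.

**Step 1.** Each eigenvector at $h_i$ is either an eigenvector of $X_i$ or a multiple of $e_{m+1}$. In the first case $\xi_{h_i}^v(g_i)\le-2$, by (A5.2). In the second case

$$
\xi_{h_i}^v(g)=-\int_{\Omega_0}g\ge-1\qquad\text{for all }g\in F(h_i),
$$

with equality at $g=g_i$. Also $f'(h_i)g_i\le-2$.

Consequently both programs in (4.1) have value at most $-1$ for every $\varepsilon$. Thus $\theta_\varepsilon(h_i)\le-1/2$, and $\varepsilon(h_i)\ge\varepsilon^*$. For $\varepsilon=\varepsilon(h_i)$ the cluster therefore contains all $m+1$ eigenvalues. Both programs then have value exactly $-1$, and $g_i$ solves both. Hence $g_i\in U(h_i)$ and $-1\le\theta(h_i)\le-1/2$.

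**Step 2.** By Proposition 3.2b),

$$
\lambda^1(h_{i+1})-\lambda^1(h_i)>2s_i, \tag{A5.3}
$$

so $s_i$ passes (4.2a). By Proposition 3.2c), at $s=s_i/\beta$ we have

$$
\lambda^1\bigl(A(h_i+sg_i)\bigr)-\lambda^1\bigl(A(h_i)\bigr)\le\frac2\beta\bigl(s_i-\chi\|D_i\|\bigr)\le0 .
$$

The left side is concave in $s$ and vanishes at $s=0$, so it is nonpositive for all $s\ge s_i/\beta$. We have $\lambda^1(h)\le\lambda^1(A(h))$, with equality at $h_i$. Hence all these steps fail (4.2a), and Step 2 selects $s_i$. This proves a).

**The problem for b).** The numbers $\tau(h_i)$ are strictly increasing. Choose $\varphi_i\in C_c^\infty(\mathbb R)$ equal to $1$ at $\tau(h_i)$ and vanishing near every $\tau(h_l)$ with $l\ne i$. Define

$$
p(h)=\sum_{i\ge0}c_i\,\varphi_i(\tau(h))\,\sin\Bigl(\int_\Omega g_i\,(h-h_i)\Bigr).
$$

Choose $c_i>0$ so small that the $i$-th term and its derivatives up to order $i+1$ are bounded by $2^{-i-3}$. Then $p$ is of class $C^\infty$, with $|p|\le1/4$ and $\|p'\|\le1/4$. Furthermore

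$$
p(h_i)=p(\hat h)=0,\qquad p'(h_i)g=c_i\int_\Omega g_i\,g,\qquad c_i\ell\le\tfrac14 .
$$

Replace the matrix of $a_h$ by $A(h)\oplus(\tau(h)+p(h))$. Assumption 2.1 still holds, and $\theta_{\psi,0}\le-3/4$ on $C$. The eigenvalues and eigenvectors at the $h_i$ and at $\hat h$ are unchanged. In Step 1, the only functional that changes is

$$
\xi_{h_i}^{e_{m+1}}(g)=-\int_{\Omega_0}g-c_i\int_\Omega g_i\,g\ \ge\ -1-c_i\ell .
$$

On the unit ball, equality holds only for $g=g_i$. All the other functionals are at most $-2$ at $g_i$.

As before, $\varepsilon(h_i)\ge\varepsilon^*$. Both programs in (4.1) now have the unique solution $g_i$, so $U(h_i)=\{g_i\}$ and $-5/4\le\theta(h_i)\le-1/2$. By (A5.3) the step $s_i$ is still accepted, and the larger steps are rejected for the same reason as in a). Thus $\{h_i\}$ is the only run from $h_0$, and its limit is again infeasible and nonstationary. This completes the proof of Theorem 4.3. □
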